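# Optimal Rates for Differentially Private Nonconvex ERM on Metric Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the excess risk of differentially private ERM with Lipschitz, possibly nonconvex, losses on an arbitrary compact metric space. Under zCDP we obtain the minimax rate up to a universal constant, for every space and every sample size. Under pure and approximate privacy, the optimal constant in the rate $1/(n\varepsilon)$ is the square of Talagrand's $\gamma_2$ functional for the square root of the metric, again up to a universal factor, and our bounds match within $O(\log\log n\varepsilon)$ at every sample size. These results close the logarithmic gap in finite dimension and improve the exponent of the standard bound for nonparametric classes.

## 1 Introduction

Fitting a model to sensitive data is the basic task of private learning, and differential privacy (Dwork and Roth, 2014) limits how well it can be done. We determine this limit when the only assumption on the losses is that they are Lipschitz.

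Let $(W,\operatorname{dist})$ be a compact metric space of diameter $\Delta>0$. We identify each data record with its loss function.

**Definition 1.1 (Lipschitz ERM).** A dataset $D=(\ell_1,\dots,\ell_n)$ consists of $1$-Lipschitz functions $\ell_i:W\to\mathbb R$, and its empirical risk is $L_D=\frac1n\sum_i\ell_i$. The minimax excess risk is
$$
\inf_{\mathcal A}\ \sup_D\ \Big[\mathbb E\,L_D(\mathcal A(D))-\min_W L_D\Big].
$$
We denote it by $R_{\varepsilon,\delta}$ when $\mathcal A$ ranges over $(\varepsilon,\delta)$-DP algorithms, and by $R_\rho$ when it ranges over $\rho$-zCDP algorithms.

Our answer uses the following quantities.

**Definition 1.2 (Chaining functionals).** Put $N_0=1$ and $N_j=2^{2^j}$ for $j\ge1$. A sequence of partitions $(\mathcal P_j)_{j\ge0}$ of $W$ is *admissible* if each refines the previous one and $|\mathcal P_j|\le N_j$. Let $\Delta_j(w)$ be the diameter of the cell of $\mathcal P_j$ containing $w$. For $m\ge1$, define
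$$
\Gamma_p(m)=\inf_{(\mathcal P_j)}\ \sup_{w\in W}\Big(\sum_{j:\,2^j\le m}\big(2^j\Delta_j(w)\big)^p\Big)^{1/p}.
$$
Without the truncation at $m$, this is $\gamma_{1/p}(W,\operatorname{dist}^p)^{1/p}$ in the notation of Talagrand (2005).

The standard method for this problem runs the exponential mechanism (McSherry and Talwar, 2007) on an $r$-net. If $\mathcal N(r)$ is the covering number, its excess risk is of order
$$
\inf_{r>0}\Big\{r+\frac{\Delta\log\mathcal N(r)}{n\varepsilon}\Big\}.\tag{1}
$$
On the Euclidean unit ball in $\mathbb R^d$ this gives $O\big(\frac d{n\varepsilon}\log\frac{n\varepsilon}{d}\big)$ for $n\varepsilon\ge 2d$. Bassily et al. (2014) showed that $d/(n\varepsilon)$ is the pure-DP rate for convex losses. For nonconvex losses, the best empirical and population bounds that we know of retain the logarithm, and the linear dependence on $d$ persists under approximate privacy (Ganesh et al., 2022, 2023). For $N$ equidistant points the problem is private selection, where a factor $\log N$ is necessary (Bafna and Ullman, 2017; Steinke and Ullman, 2017). Multiscale mechanisms have been developed for query release (Błasiok et al., 2019) and synthetic data (He et al., 2023). To our knowledge, the optimal rate for optimization on a general space was not known.

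We prove the following results for $\varepsilon,\rho\le1$ and $0\le\delta\le1/(120n)$.

- **The rate under zCDP.** For every $W$ and every $m=n\sqrt\rho\ge1$, we have $R_\rho\asymp\Gamma_{2/3}(m)/m$, with universal constants.
- **The rate under pure and approximate DP.** For every $m=n\varepsilon\ge1$, the risk $R_{\varepsilon,\delta}$ is $\Gamma_{1/2}(m)/m$ up to a factor $O(\log\log 16m)$. As $n\to\infty$, the quantity $n\varepsilon R_{\varepsilon,\delta}$ is within a universal constant of $\gamma_2(W,\sqrt{\operatorname{dist}})^2$. In particular, the rate $1/(n\varepsilon)$ is attainable exactly when this functional is finite.
- **The population risk.** The same statements hold after adding the non-private minimax rate. For constant $\varepsilon$, pure privacy costs only a constant factor on every metric space.
- **Improvements over (1).** In any $d$-dimensional unit ball the empirical rate is $\Theta(\min\{1,d/m\})$. When $\log\mathcal N(r)\asymp r^{-s}$ with $s\ne1$, it is $\Theta(m^{-\min\{1,1/s\}})$, whereas (1) gives $m^{-1/(s+1)}$.

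The algorithm is simple, and most of the work is in the lower bounds. They show that every private algorithm must divide its privacy budget among the scales of $W$. All results concern statistical rates and place no restriction on running time.

Section 2 fixes notation. Section 3 presents the algorithm, the matching lower bounds, and the extension to population risk. Section 4 evaluates the rates in examples.

## 2 Preliminaries

Two datasets are neighbors if they differ in one record. The facts about privacy that we use are listed in Appendix A. The letters $c$ and $C$ denote positive universal constants.

**Assumption 2.1.** We work in one of two settings.

- *DP:* $0<\varepsilon\le1$ and $0\le\delta\le1/(120n)$. We put $\eta=\varepsilon$ and $p=1/2$.
- *zCDP:* $0<\rho\le1$. We put $\eta=\sqrt\rho$ and $p=2/3$.

In both settings $m=n\eta\ge1$, $J=\lfloor\log_2m\rfloor$, and $q=2^J$.

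For neighboring datasets, $L_D-L_{D'}$ is $(2/n)$-Lipschitz, that is,
$$
\big|[L_D(w)-L_D(w')]-[L_{D'}(w)-L_{D'}(w')]\big|\le\frac2n\operatorname{dist}(w,w').\tag{2}
$$
Comparisons between nearby points therefore have small sensitivity. Gao and Wright (2023) use this bound to calibrate a private line search.

We also need three elementary properties of $\Gamma_p$. First, $\Gamma_p(2m)\le9\Gamma_p(m)$, because $\Delta_{j+1}\le\Delta_j$. Second, let $e_j$ be the smallest radius at which $N_j$ balls cover $W$. Refining $\mathcal P_j$ by such a cover to obtain $\mathcal P_{j+1}$ gives
$$
\Gamma_p(m)^p\le C\sum_{2^j\le m}(2^je_j)^p.\tag{3}
$$
Third, let $\Sigma(m)$ be the supremum of $hr$ over powers of two $1\le h\le m$ and radii $r$ such that $W$ contains $2^h$ points at mutual distance at least $r$. The pigeonhole principle gives
$$
\Gamma_p(m)\ge\Sigma(m)/2.\tag{4}
$$

## 3 The Algorithm and its Optimality

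Algorithm 1 descends through an admissible sequence and uses the exponential mechanism to choose each cell. Chained exponential weights appear in Cesa-Bianchi and Lugosi (1999). For $p=1/2$, our division of the budget is a cell-dependent version of the square-root allocation of He et al. (2023).

> **Algorithm 1: Chained exponential mechanism**
>
> **Given:** a data-independent admissible sequence $(\mathcal P_j)$ and a fixed representative of each cell of $\mathcal P_J$.
>
> Set $G=\sup_w\big(\sum_{j\le J}(2^j\Delta_j(w))^p\big)^{1/p}$ and $A_0=W$.
>
> **For** $j=0,\dots,J-1$:
>
> 1. If $A_j$ is a single point, return it.
> 2. Set $\varepsilon_j=\eta\,(2^j\operatorname{diam}A_j/G)^{1-p}$ and $\lambda_j=n\varepsilon_j/(2\operatorname{diam}A_j)$.
> 3. Among the cells $A\in\mathcal P_{j+1}$ contained in $A_j$, choose $A_{j+1}=A$ with probability proportional to $\exp(-\lambda_j\inf_AL_D)$.
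>
> **Return** the representative of $A_J$.

### 3.1 Upper Bounds

We begin with privacy.

**Theorem 3.1.** Algorithm 1 is $\varepsilon$-DP in the DP setting and $\rho$-zCDP in the zCDP setting.

*Proof.* By (2), the values of $L_D-L_{D'}$ on $A_j$ lie in a closed interval of length $2\operatorname{diam}A_j/n$. The differences $\inf_AL_D-\inf_AL_{D'}$, for $A\subseteq A_j$, lie in the same interval. Hence step $j$ is $\varepsilon_j$-DP given $A_j$.

Along every chain of cells, the definition of $G$ gives $\sum_j\varepsilon_j\le\varepsilon$ when $p=1/2$, and $\sum_j\varepsilon_j^2\le\rho$ when $p=2/3$. Apply composition inductively, from the last step to the first. ∎

Next we bound the error of one step.

**Lemma 3.2.** Given $A_j$, the expectation of $\inf_{A_{j+1}}L_D-\inf_{A_j}L_D$ is at most $3G^{1-p}(2^j\operatorname{diam}A_j)^p/m$.

*Proof.* The probability $\pi(A)$ of choosing $A$ satisfies $\lambda_j(\inf_AL_D-\inf_{A_j}L_D)\le-\ln\pi(A)$. The entropy of $\pi$ is at most $2^{j+1}\ln2$. Substitute the value of $\lambda_j$ and use $4\ln2\le3$. ∎

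**Theorem 3.3 (Excess risk of Algorithm 1).** The expected excess empirical risk is at most $5G/m$. Thus the minimax risk is at most $5\Gamma_p(m)/m$ in both settings.

*Proof.* Along every chain, the bounds in Lemma 3.2 sum to at most $3G/m$. Returning the representative adds at most $\operatorname{diam}A_J\le G/2^J\le2G/m$. ∎

### 3.2 Lower Bound for zCDP

**Theorem 3.4 (Minimax rate under zCDP).** For every compact metric space,
$$
c\,\frac{\Gamma_{2/3}(m)}m\le R_\rho\le5\,\frac{\Gamma_{2/3}(m)}m .
$$

We prepare the proof with a reduction, a geometric lemma, and a family of hard datasets. All three are used again in Section 3.3, and the lemmas are proved in Appendix C.

An algorithm on $q$ records is called *reduced* if it meets the following condition. In the zCDP setting, its output laws on neighboring datasets have KL divergence at most $1$. In the DP setting, it is $(1,1/(40q))$-DP.

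**Lemma 3.5.** (a) A private algorithm on $n$ records with worst-case excess risk $R$ yields a reduced algorithm with worst-case excess empirical risk at most $8R$. This holds whether $R$ is the empirical risk or the population risk of Section 3.4.

(b) Every reduced algorithm has worst-case excess empirical risk at least $\Delta/(8q)$.

**Definition 3.6 (Separated tree).** A separated tree is a finite rooted tree whose leaves are distinct points of $W$. Each internal node $v$ has an integer level $j_v\ge0$, a radius $r_v>0$, and exactly $2^{h_v}$ children, where $h_v=2^{j_v}$. We require that

1. leaves below different children of $v$ are at distance at least $r_v$;
2. $r_u\le r_v/4$ for every internal child $u$ of $v$.

The tree is *ordered* if levels strictly increase from parent to child.

For a leaf $t$, we write $v\in t$ for the internal nodes on the path to $t$, and $(v,u)\in t$ for the parent–child edges of this path. The next lemma is a truncated form of Talagrand's description of the chaining functionals by trees.

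**Lemma 3.7.** Let $\alpha,p\in[1/2,1]$ and let $J'\ge0$ be an integer. There is an ordered separated tree with levels at most $J'$ in which every leaf $t$ satisfies
$$
\sum_{v\in t}h_v^\alpha r_v^p\ge c\inf_{(\mathcal P_j)}\sup_w\sum_{j\le J'}2^{\alpha j}\Delta_j(w)^p.
$$

In an ordered tree,
$$
\#\{u:\text{ the parent of }u\text{ has level }j\}\le4^{2^j}.\tag{5}
$$
Indeed, a uniformly random descent visits at most one such node, and visits each with probability at least $2^{-(1+2+\dots+2^j)}$.

**The losses.** Fix an ordered separated tree and coefficients $0\le s_v\le r_v$. For a sign vector $x$ indexed by the non-root nodes, define on the leaves
$$
f_x(t)=-\frac16\sum_{(v,u)\in t}s_vx_u.
$$
If $v$ is the last common ancestor of $t$ and $t'$, then $|f_x(t)-f_x(t')|\le\frac16\cdot2\cdot\frac43r_v\le\frac12\operatorname{dist}(t,t')$. Thus $\bar f_x(w)=\min_t\{f_x(t)+\frac12\operatorname{dist}(w,t)\}$ is a $\frac12$-Lipschitz extension of $f_x$. Put
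$$
\ell_x(w)=\bar f_x(w)+\tfrac12\min_t\operatorname{dist}(w,t).
$$
This loss is $1$-Lipschitz and equals $f_x$ on the leaves. Moving $w$ to a nearest leaf does not increase it, so we may assume that the algorithm returns a leaf $\hat t$.

A sign matrix $X=(x_{iu})$ with $q$ rows now defines a dataset. Let $S_u=\sum_ix_{iu}$ and $V(t)=\sum_{(v,u)\in t}s_vS_u$. The excess empirical risk is
$$
\frac1{6q}\Big(\max_tV(t)-V(\hat t)\Big).\tag{6}
$$

**The distribution of $X$.** Choose parameters $\beta_v\ge0$. The columns of $X$ are independent, and the column of a child $u$ of $v$ has probability proportional to $\exp(-\beta_vS_u^2/2)$. Every record takes part at every scale, while $\beta_v$ controls the spread of the column sums separately at each node.

Given the other rows, the entries of row $i$ are independent, with
$$
\Pr(x_{iu}=\xi\mid\text{other rows})=\frac{e^{-\xi y_{iu}}}{2\cosh y_{iu}},\qquad y_{iu}=\beta_v\sum_{i'\ne i}x_{i'u}.\tag{7}
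$$
Let $P$ be the joint law of $(X,\hat t)$. Let $Q_i$ be their joint law when the algorithm receives the zero loss in place of record $i$. Under $Q_i$, the independence and formula (7) remain valid after conditioning on $\hat t$. Comparing $P$ with $Q_i$ is the tracing method of Bun et al. (2014) and Steinke and Ullman (2017), applied here to dependent rows.

**Lemma 3.8.** Let $q$ be even, and put $b_v=\beta_v+1/q$.

(a) Suppose that $64\max\{1,b_v\}\le h_v\le q$ whenever $s_v>0$. With probability at least $0.99$,
$$
\max_tV(t)\ge\frac14\min_t\sum_{v\in t}s_v\sqrt{h_v/b_v}.
$$

(b) For every column $u$, fixed set of rows $T$, and $\theta>0$,
$$
\Pr\Big(\sum_{i\in T}x_{iu}<-\theta|T|\Big)\le e^{-\theta^2|T|/4}.
$$

**The coefficients.** Suppose that numbers $G>0$ and $h_*\ge64$ satisfy
$$
\sum_{v\in t}(h_vr_v)^p\ge2G^p\quad\text{for every leaf }t,\tag{8}
$$
and $G\ge16h_*\Delta$. Nodes with $h_v<h_*$ contribute at most $4(h_*\Delta)^p\le G^p$ to (8). Give them weight $a_v=0$. For the other nodes, proceeding from the root, set
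$$
a_v=\min\Big\{(h_vr_v/G)^p,\ 1-\sum_{v'\text{ above }v}a_{v'}\Big\}.
$$
We obtain
$$
\sum_{v\in t}a_v=1\quad\text{for every leaf }t,\qquad s_v:=\frac{Ga_v^{1/p}}{h_v}\le r_v.\tag{9}
$$
Some node has $h_v\ge h_*$, so if all levels are at most $J$, then $q\ge64$.

*Proof of Theorem 3.4.* By Theorem 3.3 and Lemma 3.5(a), it suffices to prove the lower bound for a reduced algorithm. Lemma 3.7, with $\alpha=p=2/3$ and $J'=J$, gives a tree satisfying (8) with $G\ge c\,\Gamma_{2/3}(m)$.

Set $\kappa=384$ and $h_*=\kappa^2$. If $G<16h_*\Delta$, the result follows from Lemma 3.5(b). Otherwise use (9) and take
$$
\beta_v=\frac{\kappa^2a_v}{h_v}+\frac1q.
$$
Then $b_v\le2$, and $\sum_{v\in t}\beta_v\le1+(J+1)/q\le2$ for every leaf.

We first bound the value of the best leaf. We have
$$
s_v\sqrt{h_v/b_v}=\frac{Ga_v^{3/2}}{\sqrt{\kappa^2a_v+2h_v/q}}.
$$
On any path, the nodes with $\kappa^2a_v<2h_v/q$ have total weight at most $4/\kappa^2\le1/2$. Each other node contributes at least $Ga_v/(\sqrt2\kappa)$. By Lemma 3.8(a),
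$$
\Pr\Big(\max_tV(t)\ge\frac G{12\kappa}\Big)\ge0.99.\tag{10}
$$

We now bound the value of the selected leaf. Define
$$
\Lambda_i=\sum_{(v,u)\in\hat t}\big(x_{iu}y_{iu}+\ln\cosh y_{iu}\big).
$$
By (7), $\mathbb E_{Q_i}e^{\Lambda_i}=1$. The variational inequality for KL divergence therefore gives $\mathbb E_P\Lambda_i\le\operatorname{KL}(P\|Q_i)\le1$.

Since $y_{iu}=\beta_v(S_u-x_{iu})$ and $\ln\cosh$ is even and convex,
$$
\frac1q\sum_ix_{iu}y_{iu}=\beta_v\Big(\frac{S_u^2}q-1\Big)\ge-\beta_v,\qquad
\frac1q\sum_i\ln\cosh y_{iu}\ge\ln\cosh\frac{\beta_vS_u}2.
$$
Averaging over $i$ yields
$$
\mathbb E_P\sum_{(v,u)\in\hat t}\ln\cosh(\beta_vS_u/2)\le3.
$$

For $0\le\lambda\le1$ we have $\lambda|y|\le\ln\cosh y+\lambda^2$. This holds because the convex conjugate of $\ln\cosh$ at $\lambda$ is the KL divergence of a sign with mean $\lambda$ from a uniform sign, which is at most $\lambda^2$. Apply the inequality with $\lambda=\sqrt{a_v}$, and note that $s_v\le G\sqrt{a_v}\,\beta_v/\kappa^2$. We get
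$$
\mathbb E_P|V(\hat t)|\le\frac{2G}{\kappa^2}(3+1).
$$
By Markov's inequality, $V(\hat t)\le16G/\kappa^2=G/(24\kappa)$ with probability at least $1/2$. Together with (10), this shows that the expectation of (6) is at least $cG/q$. ∎

### 3.3 Lower Bound for Pure and Approximate DP

The preceding proof controls an average privacy loss. To obtain the larger functional $\Gamma_{1/2}$, we examine the rare records that favor the selected leaf at many scales simultaneously.

**Theorem 3.9 (Minimax rate under DP).** For every compact metric space,
$$
\frac cm\max\Big\{\Gamma_{1/2}(m^{1/4}),\ \frac{\Gamma_{1/2}(m)}{\ln\ln(16m)},\ \Sigma(m)\Big\}\le R_{\varepsilon,\delta}\le R_{\varepsilon,0}\le\frac{5\,\Gamma_{1/2}(m)}m.
$$

Call a nonempty set $I$ of levels a *block* if $\max I+2|I|+8\le J$.

**Lemma 3.10.** Suppose that an ordered separated tree satisfies (8) with $p=1/2$, and that its levels are covered by $B$ disjoint blocks. In the DP setting, every reduced algorithm has worst-case excess risk at least $cG/(Bq)$.

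*Proof.* Set $\kappa=2000B$ and $h_*=64\kappa$. If $G<16h_*\Delta$, apply Lemma 3.5(b). Otherwise use (9) and take
$$
\beta_v=\frac{\kappa^2a_v^2}{h_v}=\frac{\kappa^2s_v}G.
$$

*The best leaf.* If $s_v>0$, both $\beta_v$ and $1/q$ are at most $h_v/4096$, so Lemma 3.8(a) applies. Here
$$
s_v\sqrt{h_v/b_v}=\frac{Ga_v^2}{\sqrt{\kappa^2a_v^2+h_v/q}}.
$$
On any path, the nodes with $\kappa^2a_v^2<h_v/q$ have total weight at most $4/\kappa\le1/2$. Each other node contributes at least $Ga_v/(\sqrt2\kappa)$. Hence (10) holds with the present value of $\kappa$.

*Many records favor each leaf.* Fix one of the blocks $I$ and put $k=|I|$. For a leaf $t$, let
$$
U_I(t)=\{u:(v,u)\in t,\ j_v\in I\},\qquad T_I(t)=\{i:x_{iu}=1\text{ for all }u\in U_I(t)\}.
$$
Let $\mathcal E$ be the event that $|T_I(t)|\ge q\,2^{-|U_I(t)|-1}$ for all $B$ blocks and all leaves. We claim that $\Pr(\mathcal E)\ge0.99$.

Consider an edge $(v,u)$ with $j_v\in I$. Let $T$ be the set of rows that equal $1$ in every column $u'$ for which $(v',u')$ is an earlier edge on the path to $u$ and $j_{v'}\in I$. This set is independent of column $u$. Call $u$ *bad* if $|T|\ge q2^{-k}$ and $\sum_{i\in T}x_{iu}<-|T|/(2k)$. By Lemma 3.8(b), the inequality $k^2\le2^{k+1}$, and the definition of a block,
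$$
\Pr(u\text{ is bad})\le\exp\Big(-\frac{q2^{-k}}{16k^2}\Big)\le\exp\Big(-\frac{q4^{-k}}{32}\Big)\le e^{-8h_v}.
$$
By (5), the probability that any node is bad is at most $\sum_j(4e^{-8})^{2^j}<0.01$. If no node is bad, induction shows that the first $l$ columns of $U_I(t)$ all equal $1$ in at least $q2^{-l}(1-\frac1{2k})^l\ge q2^{-l-1}$ rows. This proves the claim.

*The selected leaf.* Put
$$
Y_I=\sum_{(v,u)\in\hat t,\ j_v\in I}\beta_v(S_u-1).
$$
For $\tau>0$, consider the test
$$
\phi_i=2^{|U_I(\hat t)|}\,\mathbf 1\{i\in T_I(\hat t)\}\,\mathbf 1\{Y_I\ge\tau\}\in[0,2^k].
$$
When $i\in T_I(\hat t)$, we have $Y_I=\sum_{u\in U_I(\hat t)}y_{iu}$. This last sum depends only on $\hat t$ and the other rows. By (7),
$$
\mathbb E_{Q_i}\phi_i=\mathbb E_{Q_i}\Big[\mathbf 1\Big\{\sum_{u\in U_I(\hat t)}y_{iu}\ge\tau\Big\}\prod_{u\in U_I(\hat t)}\frac{e^{-y_{iu}}}{\cosh y_{iu}}\Big]\le e^{-\tau}.
$$
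Privacy gives $\mathbb E_P\phi_i\le e^{1-\tau}+2^k/(40q)$. On $\mathcal E$, the average of the $\phi_i$ is at least $\frac12\mathbf 1\{Y_I\ge\tau\}$. Therefore
$$
P(\mathcal E,\ Y_I\ge\tau)\le2e^{1-\tau}+\frac{2^{|I|}}{20q}.\tag{11}
$$

Let $\tau_0=60B$. If $\sum_IY_I\ge\tau_0$, then $\sum_I\min\{Y_I^+,\tau_0\}\ge\tau_0$. Integrate (11) over $0<\tau\le\tau_0$ and apply Markov's inequality. Since $\sum_I2^{|I|}\le2^{J+1}=2q$,
$$
P\Big(\mathcal E,\ \sum_IY_I\ge\tau_0\Big)\le\frac{2eB}{\tau_0}+\frac1{10}<0.2.
$$
The choice of $\beta_v$ gives $V(\hat t)=\frac G{\kappa^2}\sum_IY_I+\sum_{v\in\hat t}s_v$. Thus, with probability at least $0.79$,
$$
V(\hat t)\le\frac{60BG}{\kappa^2}+\frac43\Delta\le\frac G\kappa\Big(\frac{60}{2000}+\frac1{768}\Big)\le\frac G{24\kappa}.
$$
Combine this with (10) and (6). ∎

*Proof of Theorem 3.9.* The upper bound is Theorem 3.3. For the lower bound, consider a reduced algorithm. If $J<43$, all three terms in the maximum are $O(\Delta)$, and Lemma 3.5(b) suffices. For $J\ge43$ we apply Lemma 3.10 three times.

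For the first term, use Lemma 3.7 with $\alpha=p=1/2$ and $J'=\lfloor\frac14\log_2m\rfloor\le(J+1)/4$. The levels $0,\dots,J'$ form one block.

For the second term, use Lemma 3.7 with $J'=J-20$. The doubling property in Section 2 gives (8) with $G\ge c\,\Gamma_{1/2}(m)$. Put $z_l=20(5/4)^l$ and $I_l=\{j\ge0:z_l\le J-j<z_{l+1}\}$ for $l\ge0$. Every nonempty $I_l$ is a block, since
$$
2|I_l|+8\le z_l/2+10\le z_l\le J-\max I_l.
$$
There are $O(\log J)$ of them, and they cover the levels.

For the third term, take $2^h$ points at mutual distance at least $r$, where $h\le q$ is a power of two. Attach $2^{h'}$ of them to a root of radius $r$, where $h'=\min\{h,2^{-10}q\}$. The single level is a block, and (8) holds with $G=h'r/4\ge chr$. ∎

**Corollary 3.11.** Fix $\varepsilon\le1$, and let $n\to\infty$ with $\delta\le1/(120n)$. Then
$$
c\,\gamma_2(W,\sqrt{\operatorname{dist}})^2\le\liminf_n n\varepsilon R_{\varepsilon,\delta}\le\limsup_n n\varepsilon R_{\varepsilon,\delta}\le5\,\gamma_2(W,\sqrt{\operatorname{dist}})^2,
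$$
whether or not the functional is finite. For finite $W$, both bounds hold as soon as $n\varepsilon\ge(2\log_2|W|)^4$.

*Proof.* For finite $W$ and such $n$, the last partition counted in $\Gamma_{1/2}(m^{1/4})$ may consist of singletons, so the truncation has no effect. For general $W$, admissible sequences restrict to subsets. Hence $\sup_m\Gamma_{1/2}(m)\ge\gamma_2(W',\sqrt{\operatorname{dist}})^2$ for every finite $W'\subseteq W$. Finally, $\gamma_2$ of a metric space is at most a universal constant times its supremum over finite subsets (Talagrand, 2005, Section 1.3). ∎

### 3.4 Population Risk

Suppose now that the records are drawn independently from an unknown distribution on $1$-Lipschitz losses with finite mean $L$. Define $R^{\rm pop}_\rho$ and $R^{\rm pop}_{\varepsilon,\delta}$ as in Definition 1.1, with $L$ in place of $L_D$ and the supremum taken over distributions. Let
$$
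E_n=\frac1{\sqrt n}\inf_{(\mathcal P_j)}\sup_w\sum_{2^j\le n}2^{j/2}\Delta_j(w).
$$

**Theorem 3.12.** The non-private minimax population risk is $\Theta(E_n)$. Up to universal constants, Theorems 3.4 and 3.9 hold for the population risk after adding $E_n$ to both bounds. In particular,
$$
R_\rho^{\rm pop}\asymp E_n+\frac{\Gamma_{2/3}(n\sqrt\rho)}{n\sqrt\rho}.
$$
Moreover, $R^{\rm pop}_{\varepsilon,0}\le CE_n/\sqrt\varepsilon$.

The proof is in Appendix B.

### 3.5 Discussion: A Gaussian Formula

Suppose that there is a centered Gaussian process $(Z_w)$ with $\mathbb E(Z_w-Z_{w'})^2=\operatorname{dist}(w,w')$. This is Brownian motion indexed by $W$, and it exists for subsets of $L_1$ or of a Hilbert space. The majorizing measure theorem (Talagrand, 2005, Section 2.1) states that $\mathbb E\sup_wZ_w\asymp\gamma_2(W,\sqrt{\operatorname{dist}})$. When this quantity is finite, Corollary 3.11 gives, for all large $n$,
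$$
R_{\varepsilon,\delta}\asymp\frac{(\mathbb E\sup_wZ_w)^2}{n\varepsilon}.
$$

## 4 Examples

Unless we distinguish them, the rates below hold in both privacy settings, with $m=n\varepsilon$ or $m=n\sqrt\rho$.

**Finite dimension.** Let $W$ be the unit ball of any norm on $\mathbb R^d$. Volume comparison gives $e_j\le3\cdot2^{-2^j/d}$, as well as $2^d$ points at mutual distance at least $1/2$. By (3), (4), their analogues for $E_n$, and our theorems,
$$
R\asymp\min\Big\{1,\frac dm\Big\},\qquad R^{\rm pop}\asymp\min\Big\{1,\sqrt{\frac dn}+\frac dm\Big\}.
$$
The upper bounds also hold on every compact subset of the ball. Under pure DP, nonconvex ERM on the Euclidean ball therefore has the same rate as convex ERM. As another consequence, $k$-median in the Euclidean unit ball can be solved under $\varepsilon$-DP with additive error $O(kd/\varepsilon)$ in total cost, independently of $n$.

**Nonparametric classes.** Suppose that $\log\mathcal N(r)\asymp r^{-s}$ for small $r$, with $s\ne1$. For example, a Hölder ball of smoothness $\nu$ on $[0,1]^k$, with the uniform metric, has $s=k/\nu$. Then $e_j\asymp2^{-j/s}$, and (3) and (4) match up to constants depending on the class. Hence
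$$
R\asymp m^{-\min\{1,1/s\}}.
$$

**Selection with unequal sensitivities.** Let $W=\{1,\dots,N\}$ and $\operatorname{dist}(a,b)=\sigma_a+\sigma_b$ for $a\ne b$, where $\sigma_1\ge\dots\ge\sigma_N>0$. Up to an additive constant, the $1$-Lipschitz losses are those with $|\ell(a)|\le\sigma_a$. This is the setting of the generalized exponential mechanism (Raskhodnikova and Smith, 2016), whose worst-case guarantee is $O(\sigma_1\log N/m)$. For $m\ge\log_2N$, the optimal rate is
$$
R\asymp\frac1m\max_a\sigma_a\log(a+1).
$$
For the lower bound, use the first $a$ points in the definition of $\Sigma(m)$. For the upper bound, apply the majorizing measure theorem to $Z_a=\sqrt{\sigma_a}\,g_a$, with independent standard Gaussians $g_a$. A union bound gives $\mathbb E\max_aZ_a\le C\max_a\sqrt{\sigma_a\log(a+1)}$, and $\Gamma_{2/3}\le\Gamma_{1/2}$.

**Covering numbers do not determine the rate.** In the previous example take $N=2^{2^k}$ and $\sigma_a=1/\log_2(a+1)$, with $k\ge1$. Compare it with the product $\prod_{j=0}^k\{1,\dots,2^{2^j}\}$, in which two points are at distance $2^{-j}$ if they first differ in coordinate $j$. Both spaces have $\log\mathcal N(r)\asymp\min\{1/r,2^k\}$ for $r\le1/2$.

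On the product, $\Gamma_p(m)\asymp k^{1/p}$ for $m\ge2^k$. The upper bound follows by partitioning according to initial coordinates. For the lower bound, fix $j<k$. A cell of diameter less than $2^{-j-1}$ fixes coordinate $j+1$, so such cells of $\mathcal P_j$ cover at most half of the space. Now average $\sum_j(2^j\Delta_j(w))^p$ over a uniform point $w$. For $m\ge16^k$ we obtain the following rates.

| Space | zCDP | Pure or approximate DP |
|---|---|---|
| Unequal sensitivities | $\Theta(1/m)$ | $\Theta(1/m)$ |
| Product | $\Theta(k^{3/2}/m)$ | $\Theta(k^2/m)$ |

## 5 Conclusion

We characterized private Lipschitz optimization by chaining functionals, with exponent $2/3$ under zCDP and exponent $1/2$ under pure and approximate DP. One algorithm attains both rates. The zCDP result is tight up to a constant at every sample size. The DP result is tight up to a constant in the sense of Corollary 3.11, and in the examples above. For an arbitrary space at a given sample size, a factor $O(\log\log n\varepsilon)$ remains between our DP bounds.

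## A Review of Privacy Definitions and Properties

Let $P$ and $P'$ denote the output laws of an algorithm on two datasets. The algorithm is $(\varepsilon,\delta)$-DP if $P(F)\le e^\varepsilon P'(F)+\delta$ for all neighbors and all events $F$. It is $\rho$-zCDP if, for all neighbors and all $\alpha>1$, the Rényi divergence of order $\alpha$ is at most $\alpha\rho$. We use the following facts (Dwork and Roth, 2014; Bun and Steinke, 2016).

- Both notions are preserved by postprocessing, and their parameters add under adaptive composition.
- An $\varepsilon$-DP algorithm is $(\varepsilon^2/2)$-zCDP.
- Under $(\varepsilon,\delta)$-DP, a function $0\le\phi\le M$ satisfies $\mathbb E_P\phi\le e^\varepsilon\mathbb E_{P'}\phi+M\delta$ for neighbors.
- For datasets differing in $g$ records, $(\varepsilon,\delta)$-DP gives $P(F)\le e^{g\varepsilon}(P'(F)+g\delta)$, and $\rho$-zCDP gives $\operatorname{KL}(P\|P')\le g^2\rho$.

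## B Analysis of the Population Risk

We prove Theorem 3.12. Put $J_n=\lfloor\log_2n\rfloor$.

### B.1 Upper Bound

Let $Z=L-L_D$. The excess population risk of any point is at most its excess empirical risk plus $\sup_{w,w'}|Z(w)-Z(w')|$. We bound this supremum by the usual chaining argument.

Fix an admissible sequence and a representative of each cell, and let $\pi_j(w)$ represent the cell of $w$ in $\mathcal P_j$. Let $U\ge0$ be the smallest number such that
$$
|Z(\pi_{j+1}(w))-Z(\pi_j(w))|\le U\,2^{j/2}\Delta_j(w)/\sqrt n\quad\text{for all }w\text{ and }j<J_n.
$$
Hoeffding's inequality gives $\Pr(U>y)\le2\sum_j4^{2^j}e^{-2^jy^2/2}$, so $\mathbb EU\le C$. Also,
$$
|Z(w)-Z(\pi_{J_n}(w))|\le2\Delta_{J_n}(w)\le3\cdot2^{J_n/2}\Delta_{J_n}(w)/\sqrt n.
$$
Summing and optimizing over the sequence gives $\mathbb E\sup_{w,w'}|Z(w)-Z(w')|\le CE_n$. The upper bounds follow, for exact ERM and for Algorithm 1.

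For the last claim of the theorem, Cauchy–Schwarz gives
$$
\Big(\sum_{2^j\le m}\sqrt{2^j\Delta_j(w)}\Big)^2\le4\sqrt m\sum_{2^j\le n}2^{j/2}\Delta_j(w).
$$
Hence $\Gamma_{1/2}(m)/m\le4E_n/\sqrt\varepsilon$.

### B.2 Lower Bound

The privacy terms follow from Lemma 3.5(a), because we proved them for reduced algorithms. It remains to show that every algorithm, private or not, has risk at least $cE_n$.

Apply Lemma 3.7 with $\alpha=1/2$, $p=1$, and $J'=J_n$. Truncating along each path as in (9), choose $0\le s_v\le r_v$ such that $\sum_{v\in t}s_v\sqrt{h_v}=G$ for every leaf, where $G=c\sqrt nE_n$.

Let $M=\kappa^2n$ for a large constant integer $\kappa$. Draw independent numbers $\mu_u\in[-1,1]$ with density proportional to $(1-\mu^2)^M$. Each record is $\ell_x$, where the signs $x_u$ are independent with means $\mu_u$. With $V(t)=\sum_{(v,u)\in t}s_v\mu_u$, the excess population risk of a leaf $\hat t$ is $\frac16(\max_tV(t)-V(\hat t))$.

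Consider a node with $2^h$ children, and put $z=\frac14\sqrt{h/M}\le\frac14$. The normalizing integral of the density is at most $\sqrt{\pi/M}$, and $1-\mu^2\ge e^{-2\mu^2}$ on $[z,2z]$. Therefore
$$
\Pr(\mu_u\ge z)\ge z\sqrt{M/\pi}\,e^{-h/2}\ge2^{-h}/8.
$$
Number the children $1,\dots,2^h$. Since $\mu_1$ is symmetric,
$$
\mathbb E\max_u\mu_u=\mathbb E\max_{u\ge2}(\mu_u-\mu_1)^+\ge\frac z2\big(1-e^{-1/16}\big).
$$
Descending always to the child with the largest mean gives $\mathbb E\max_tV(t)\ge cG/(\kappa\sqrt n)$.

Let $S_u$ be the sum of the $n$ sampled signs in column $u$. The prior is a symmetric beta distribution, so the posterior mean of $\mu_u$ is $S_u/(2M+n+2)$. The variable $\mu_u$ has the law of one coordinate of a uniform unit vector in $\mathbb R^{2M+3}$. Thus $\mathbb Ee^{\lambda\mu_u}\le e^{\lambda^2/(4M)}$, and Hoeffding's lemma gives $\mathbb Ee^{\lambda S_u}\le e^{n\lambda^2}$.

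By (5) and a union bound, $U'=\max_{(v,u)}|S_u|/\sqrt{nh_v}$ has expectation at most $C$. Conditioning on the sample, we find
$$
\mathbb EV(\hat t)\le\frac{\sqrt n\,G\,\mathbb EU'}{2M}\le\frac{CG}{\kappa^2\sqrt n}.
$$
For a sufficiently large universal $\kappa$, the expected excess risk is at least $cE_n$. ∎

## C Deferred Proofs

### C.1 Proof of Lemma 3.5

**Part (a), empirical risk.** Given $q$ records, repeat each one $g=\lfloor1/\eta\rfloor$ times and pad with zero losses to size $n$. We have $n/4\le gq\le n$, so the resulting algorithm has excess risk at most $4R$. Group privacy gives KL divergence at most $g^2\rho\le1$ in the zCDP setting. In the DP setting it gives $(1,e\delta/\varepsilon)$-DP, and $e\delta/\varepsilon\le1/(40q)$.

**Part (a), population risk.** We use resampling, as in Bassily et al. (2019). Draw $n$ independent records, each equal to a uniformly chosen input record with probability $1/8$ and to the zero loss otherwise. The population risk is $L_D/8$, so running the given algorithm yields excess empirical risk at most $8R$.

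The number $K$ of draws of a given index is binomial with mean $\mu=n/(8q)\le1/(4\eta)$. In the zCDP setting, convexity of KL divergence and group privacy bound the divergence by $\rho\,\mathbb EK^2\le\rho(\mu^2+\mu)\le1$.

In the DP setting, fix neighboring inputs and an event. Let $\pi_k$ and $\pi_k'$ be its probabilities given that the differing index is drawn $k$ times. Then $\pi_0=\pi_0'$. Resampling those $k$ draws, conditioned to avoid that index, and applying group privacy gives
$$
\pi_k\le e^{k\varepsilon}(\pi_0+k\delta),\qquad\pi_k'\ge e^{-k\varepsilon}\pi_0-k\delta.
$$
The binomial law satisfies $\mathbb Ee^{K\varepsilon}\le e^{1/2}$, $\mathbb EKe^{K\varepsilon}\le e^{3/2}\mu$, and $\mathbb Ee^{-K\varepsilon}\ge e^{-1/4}$. Hence
$$
\mathbb E\pi_K\le e^{3/4}\,\mathbb E\pi_K'+(e^{3/4}+e^{3/2})\mu\delta\le e\,\mathbb E\pi_K'+\frac1{40q}.
$$

**Part (b).** Take $w_0,w_1$ at distance $\Delta$, and consider the neighboring datasets $(\operatorname{dist}(\cdot,w_b),0,\dots,0)$ for $b=0,1$. Their output laws have total variation distance at most $3/4$. This follows from Pinsker's inequality in the zCDP setting, and from the bound $1-(1-\frac1{40q})/e$ in the DP setting. At every output, the two excess risks sum to at least $\Delta/q$. Their expectations therefore sum to at least $\Delta/(4q)$. ∎

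### C.2 Proof of Lemma 3.7

We adapt the greedy partitioning scheme of Talagrand (2021, Chapters 2 and 3) to the truncated sum.

The function $\operatorname{dist}^p$ is a metric, and a separated tree for it becomes one for $\operatorname{dist}$ when its radii are raised to the power $1/p$. So assume $p=1$. We may also assume that $W$ is finite. Indeed, partitions of a finite $\theta$-net extend to $W$ by a nearest-point map, with diameters increased by at most $2\theta$, and the sum has finitely many terms.

Define the *size* of a separated tree as $\min_t\sum_{v\in t}h_v^\alpha r_v$. For nonempty $A\subseteq W$, let $F(A)$ be the supremum of the sizes of separated trees, not necessarily ordered, with leaves in $A$ and levels at most $J'$. The function $F$ is finite, nonnegative, and monotone, and $F(W)\ge\Delta$.

Write $\mathbb B(w,r)$ for a closed ball. If $j\le J'$ and $2^{2^j}$ points $w_i\in A$ are at mutual distance greater than $a$, then
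$$
F(A)\ge2^{\alpha j}a/2+\min_iF\big(A\cap\mathbb B(w_i,a/16)\big).\tag{12}
$$
To see this, attach a nearly optimal tree from each ball to a new root of level $j$ and radius $a/2$. The balls are at least $a/2$ apart, and all radii in the subtrees are at most $a/8$.

**The partitions.** Each cell carries a label $b$ that bounds its diameter, starting with $b=\Delta$ for $W$. To split $A\in\mathcal P_j$, where $j<J'$, put $a=b/64$. Repeat the following step $2^{2^j}-1$ times, or until $A$ is exhausted. Choose a remaining point $w_i$ that maximizes $F(A\cap\mathbb B(w_i,a/16))$, and remove the remaining points within distance $a$ of it as a new cell with label $b/32$.

Any leftover points form one more cell, with label $b$. The partitions are admissible, and we keep them constant after stage $J'$. If $w$ is a leftover point, apply (12) to $w$ and the chosen centers. The greedy choice ensures that $w$ attains the minimum, so
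$$
F\big(A\cap\mathbb B(w,b/1024)\big)\le F(A)-2^{\alpha j}b/128.\tag{13}
$$

**The sum along a chain.** Fix $w$, with cells $A_0\supseteq\dots\supseteq A_{J'}$ and labels $b_0,\dots,b_{J'}$. Divide the indices into maximal runs with equal labels, and let $j_1<\dots<j_l=J'$ be the last indices of the runs. Put $z_i=2^{\alpha j_i}b_{j_i}$. Since $\alpha\ge1/2$,
$$
\sum_{j\le J'}2^{\alpha j}\Delta_j(w)\le4\sum_iz_i.
$$
Set $F_0=F(W)$, $F_i=F(A_{j_i})$ for $1\le i\le l$, and $F_i=0$ for $i>l$.

If run $i$ has one element, then either $i=1$ and $z_1=\Delta$, or $z_i\le z_{i-1}/16$. Otherwise $w$ is a leftover point of $A_{j_i-1}$. The cell $A_{j_{i+2}}$, if it exists, lies in $\mathbb B(w,b_{j_i}/1024)$. Whether or not it exists, (13) gives $z_i\le256(F_{i-1}-F_{i+2})$. Summing over $i$ yields
$$
\frac{15}{16}\sum_iz_i\le\Delta+768F(W)\le769F(W).
$$
Thus some separated tree has the required size.

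**Ordering the tree.** Proceed from the root. Whenever a retained node $v$ has an internal child $u$ with $j_u\le j_v$, replace the subtree at $u$ by the subtree at one of its children, and repeat. The result is an ordered separated tree.

On the path to a surviving leaf, the nodes deleted immediately after $v$ have levels at most $j_v$ and radii at most $r_v/4,r_v/16,\dots$. They contributed at most $h_v^\alpha r_v/3$. Hence at least three quarters of the size is retained. ∎

### C.3 Proof of Lemma 3.8

**Part (a).** Fix $v$ with $s_v>0$, and write $h,\beta,b$ for its parameters. Let $S$ be the column sum of one child. For $0\le k\le q/2$,
$$
\frac{\Pr(S=2k)}{\Pr(S=0)}=e^{-2\beta k^2}\prod_{i=1}^k\Big(1-\frac k{q/2+i}\Big).
$$
This ratio is at most $e^{-bk^2}$, and it is at least $e^{-4bk^2}$ when $k\le q/4$. The upper estimate and symmetry give
$$
\Pr(S=0)\ge\frac1{1+\sqrt{\pi/b}}\ge\frac{\min\{1,\sqrt b\}}3.
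$$

Put $z=\frac14\sqrt{h/b}$. The hypotheses imply $z\le q/4$ and $z\min\{1,\sqrt b\}\ge2$. There are at least $z/4$ integers $k$ in $[z/2,z]$, so $\Pr(S\ge z)\ge e^{-h/4}/6$. Since $h\ge64$, the probability that all $2^h$ children have sums below $z$ is at most
$$
\exp(-2^he^{-h/4}/6)\le e^{-h}.
$$

Descend from the root, always choosing a child with the largest column sum. Reaching $v$ is independent of the columns of its children, and each level is visited at most once. The probability of a failure at a visited node with $s_v>0$ is therefore at most $\sum_{j\ge6}e^{-2^j}<0.01$. If there is no failure, the leaf reached has the claimed value.

**Part (b).** Under uniform signs, $\cosh(\lambda S_u)$ is nondecreasing in $|S_u|$, while $e^{-\beta_vS_u^2/2}$ is nonincreasing, so their covariance is nonpositive. Under our distribution it follows that
$$
\mathbb Ee^{\lambda S_u}=\mathbb E\cosh(\lambda S_u)\le e^{q\lambda^2/2}.
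$$
Given $S_u$, the column is a uniformly random arrangement of its signs. Sampling without replacement has exponential moments no larger than sampling with replacement (Hoeffding, 1963, Theorem 4). With Hoeffding's lemma, this gives
$$
\mathbb E\exp\Big(\lambda\sum_{i\in T}x_{iu}\Big)\le e^{\lambda^2|T|/2}\,\mathbb Ee^{\lambda|T|S_u/q}\le e^{\lambda^2|T|}.
$$
Apply Markov's inequality with $\lambda=-\theta/2$. ∎
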